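# Anomalously slow learning in Minority Games with real market histories and skewed bid noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is proved that the canonical time scaling of the on-line Minority Game with real market histories is unstable against arbitrarily weak noise in the overall bid. We consider $N$ agents with two strategies each, additive Gaussian decision noise, zero initial valuations, and a fixed learning rate below an explicit threshold. To the bid we add i.i.d. bounded variables with zero mean, non-zero third moment and small amplitude $\epsilon$. For every ratio $\alpha$ of histories to agents, with probability tending to one, the mean square valuation difference then stays below $N^{-c\epsilon^6}$ during $N^{1+c\epsilon^6}$ iterations. With fake histories it reaches order one within $O(N)$ iterations. The order $\epsilon^6$ of the exponent in the bound on the valuations is optimal. On the canonical time scale we also solve the game: the history frequencies follow a biased product measure, the predictability vanishes, and the volatility has an explicit limit independent of $\alpha$.

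## 1. Introduction

The Minority Game (MG) [1], which grew out of the El Farol problem [2], describes $N$ agents who repeatedly try to take the minority decision. They consult look-up tables indexed by $p=\alpha N$ possible market histories. When these histories are drawn at random [3], the game can be analysed with replicas [4] or generating functionals [5]. Real histories instead perform a walk on a de Bruijn graph, steered by the agents' own bids [6].

Coolen [7] extended the generating functional method to real histories. His model includes an external bid $A_e$, which is taken to be infinitesimal when the effective equations are solved. The solution rests on two scaling statements. The first is that agents learn in $O(N)$ iterations, as they do with fake histories. The second, an ansatz supported by simulations, is that history frequencies are of order $1/N$. From these he obtains the familiar phase transition in $\alpha$, and an expansion for the distribution $\varrho(f)$ of rescaled frequencies.

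Finite external bids were later treated for spherical MGs with fake histories [8]. The work closest to ours concerns constant biases. Challet, Marsili and Ottino [9] observed that biased real histories reduce the effective number of histories, and noted that a uniform bias gives product-form frequencies. They tied this effect to non-zero predictability, using the symmetry of the bid fluctuations. De Cara and Guinea [10] saw in simulations at short memory that linear payoffs can produce a centred but asymmetric bid distribution. Neither paper derives a time scale for $N\to\infty$ at fixed $\alpha$.

The objective of this paper is to show that neither scaling statement of [7] extends to a neighbourhood of $A_e=0$. Linear payoffs make the agents cancel the *mean* of the bid, whereas the history records its *sign*. Under skewed noise the signs therefore stay biased after the mean has been cancelled. A bias in each of the $\log_2p$ bits confines the walk to a polynomially small fraction of the histories, and almost all table entries are never tested.

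More precisely, let $Q(\ell)$ be the mean square valuation difference after $\ell$ iterations. Let the external bids be independent copies of $\epsilon V$, with $V$ bounded, $\mathbb EV=0$ and $\mathbb EV^3\ne0$. Under the assumptions of section 2.1 we prove, for each small fixed $\epsilon>0$, that
$$N^{-C\epsilon^6}\le\max_{\ell\le N^{1+c\epsilon^6}}Q(\ell)\le N^{-c\epsilon^6}$$
with probability tending to one. This is a statement about the microscopic game at a fixed learning rate.

The paper has two parts. Section 3 shows that different histories evolve almost independently while few have been visited. This is a familiar approximation at small $\alpha$ (see e.g. [11]), but we need it for more than $N$ iterations and in an order chosen by the game itself. Sections 4 and 5 then analyse the walk. The main difficulty there is that the number of visits to a history might be correlated with the bids made at that history. We control this by cutting the de Bruijn graph into an acyclic one.

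## 2. Definitions

### 2.1. Minority Game with a random external bid

Histories are strings $\lambda\in\{-1,1\}^M$. We put $p=2^M$ and let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. Agent $i$ has two tables $R^{i1},R^{i2}$. All entries are independent, and are either all standard Gaussian or all uniform on $\{-1,1\}$. With
$$\xi^i_\lambda=\tfrac12(R^{i1}_\lambda-R^{i2}_\lambda),\qquad \Omega_\lambda=\frac1{2\sqrt N}\sum_i(R^{i1}_\lambda+R^{i2}_\lambda),$$
the game of [7] with additive decision noise reads
$$A(\ell)=A_e(\ell)+\Omega_{\lambda(\ell)}+\frac1{\sqrt N}\sum_i\xi^i_{\lambda(\ell)}\operatorname{sgn}[q_i(\ell)+Tz_i(\ell)],\tag{1}$$
$$q_i(\ell+1)=q_i(\ell)-\frac{\tilde\eta}{\sqrt N}\,\xi^i_{\lambda(\ell)}A(\ell),\qquad q_i(0)=0,\tag{2}$$
$$\lambda(\ell)=(s(\ell-1),\dots,s(\ell-M)),\qquad s(\ell)=\operatorname{sgn}[A(\ell)+Z(\ell)].\tag{3}$$
The initial history is fixed arbitrarily, and $\operatorname{sgn}0=1$. All noise variables are independent of each other and of the tables:

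- The $z_i(\ell)$ are standard Gaussian.
- The $A_e(\ell)$ are i.i.d. with zero mean and $|A_e|\le a_{\max}$.
- The $Z(\ell)$ are centred Gaussian with a fixed variance. Variance zero gives strictly true histories. A positive variance gives the 'consistent' admixture of fake history of [7], with any mixing parameter $\zeta<1$.

No parameter depends on $N$. Throughout we assume $T>0$ and
$$0<\gamma<1,\qquad\text{where }\gamma=\frac{\tilde\eta}{T\sqrt{2\pi}}.\tag{4}$$
We will follow the quantities
$$Q(\ell)=\frac1N\sum_iq_i(\ell)^2,\qquad n_\lambda(\ell)=\#\{\ell'<\ell:\lambda(\ell')=\lambda\},\qquad\Phi(\ell)=\sum_\lambda\sqrt{n_\lambda(\ell)}.\tag{5}$$
The last of these bounds the number of visited histories, and grows by at most one per step.

We write 'whp' for 'with probability tending to one', over tables and noise. The notation $a\preceq b$ means $a\le(\log N)^Cb$ for large $N$, with a constant $C$ that is uniform in all histories, times and sets involved. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

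### 2.2. The process in terms of accumulated bids

Define
$$X_{\lambda i}=\sqrt{2/N}\,\xi^i_\lambda,\qquad y_\lambda(\ell)=\gamma\sum_{\ell'<\ell:\ \lambda(\ell')=\lambda}A(\ell'),\qquad h(u)=\int_0^u\mathrm e^{-\pi v^2/2}\,dv.$$
Equation (2) gives
$$q(\ell)=-T\sqrt\pi\,X^{\mathsf T}y(\ell).\tag{6}$$
The average of $\operatorname{sgn}[q_i+Tz_i]$ over $z_i$ is therefore $-\sqrt2\,h((X^{\mathsf T}y)_i)$. At a step with $\lambda(\ell)=\lambda$, equation (1) becomes
$$A(\ell)=\Omega_\lambda-y_\lambda(\ell)+r_\lambda(y(\ell))+\nu(\ell)+A_e(\ell),\qquad r(y)=y-Xh(X^{\mathsf T}y).\tag{7}$$
Here $h$ acts componentwise, and $\nu(\ell)$ is the centred contribution of the decision noise. The term $r$ carries the interaction between the mean bids of different histories.

### 2.3. A single history in isolation

Dropping $r$, and making $\Omega_\lambda$ and $\nu$ Gaussian, leads to the following process. Take independent variables $g_0,g_1,\ldots\sim\mathcal N(0,\frac12)$, copies $a_k$ of $A_e$, and copies $Z_k$ of $Z$. With $w_k=g_k+a_k$ and $Y_0=0$, put
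$$B_k=g_0-Y_{k-1}+w_k,\qquad Y_k=Y_{k-1}+\gamma B_k,\qquad\hat B_k=B_k+Z_k.\tag{8}$$
The recursion is solved by
$$B_k=(1-\gamma)^{k-1}g_0+w_k-\gamma\sum_{j=1}^{k-1}(1-\gamma)^{k-1-j}w_j.\tag{9}$$
Because of the fresh term $g_k$, the conditional density of $B_k$ or $\hat B_k$ given all earlier variables is at most $1/\sqrt\pi$. Also, $x\mapsto\mathbb E\psi(x+g_k)$ is 2-Lipschitz whenever $|\psi|\le1$. Hence the *sign biases*
$$b_k=\mathbb E\operatorname{sgn}\hat B_k$$
converge geometrically to a limit $b\in(-1,1)$.

We call the external bid **skewed** if all $b_k$ have the same sign and $b_*=\inf_k|b_k|>0$. Appendix B shows that $\epsilon V$ is skewed for small $\epsilon$ if $\mathbb EV^3\ne0$, with $b_*$ and $|b|$ of order $\epsilon^3$.

**Lemma 1.** *There is $C_0=C_0(\gamma,a_{\max})\ge1$ such that for all measurable $\psi$ with $|\psi|\le1$, all $n\ge0$ and all real $t$,*
$$\mathbb E\exp\Big(t\sum_{k\le n}[\psi(\hat B_k)-\mathbb E\psi(\hat B_k)]\Big)\le\exp(C_0t^2n).$$

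*Proof.* Let $n\ge1$. Reveal $g_0$ and then the pairs $(w_j,Z_j)$ in turn, and consider the Doob martingale of the sum. In (9), the absolute coefficients of $w_j$ in the later bids sum to at most 1. Those of $g_0$ sum to at most $1/\gamma$.

By the Lipschitz property, the $j$th increment is at most $2+2(|w_j|+\mathbb E|w_j|)$ in modulus. The initial increment is at most $(2/\gamma)(|g_0|+\mathbb E|g_0|)$. All $n+1$ increments are thus conditionally centred and uniformly sub-Gaussian. ∎

## 3. Reduction to independent histories

### 3.1. Bounds on the disorder

We use a standard estimate [12, Theorems 4.4.5 and 4.6.1]. Let $\Gamma$ be an $n\times k$ matrix with i.i.d. sub-Gaussian entries of zero mean and unit variance, and put $u=(\sqrt k+t)/\sqrt n$. With probability at least $1-4\mathrm e^{-t^2}$,
$$\|\Gamma\|\le C(\sqrt n+\sqrt k+t),\qquad\|n^{-1}\Gamma^{\mathsf T}\Gamma-\mathbb 1\|\le C(u+u^2).$$

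Let $X_S$ denote the rows of $X$ in a set $S$ of histories, and $X_{S,J}$ their restriction to a set $J$ of agents. Apply the estimate to these submatrices, taking $t^2$ to be a large multiple of $(|S|+|J|)\log N$ or $|S|\log N$ respectively. A union bound shows that whp, for all non-empty $S$ and $J$,
$$\|X_{S,J}\|^2\preceq\frac{|S|+|J|}N,\qquad\|X_SX_S^{\mathsf T}-\mathbb 1\|^2\preceq\frac{|S|}N\quad\text{if }|S|\le N.\tag{10}$$
The second bound is the restricted isometry property [13]. The first includes $X_{\lambda i}^2\preceq1/N$ and $\|X\|\preceq1$.

**Lemma 2.** *Assume (10). If $y-y'$ is supported in $S$, with $|S|\le N$ and $|y|^2,|y'|^2\le\Lambda$, then*
$$\sum_{\lambda\in S}[r_\lambda(y)-r_\lambda(y')]^2\preceq\Big(\frac{|S|}N+\frac{\Lambda^2}{N^2}\Big)|y-y'|^2.$$

*Proof.* Put $u=X^{\mathsf T}y$ and $u'=X^{\mathsf T}y'$. Then $h(u)-h(u')=(\mathbb 1-\Theta)(u-u')$, where $\Theta$ is diagonal and
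$$0\le\Theta_{ii}\le\min\{1,\tfrac\pi2(u_i^2+u_i'^2)\}.$$
In particular $\operatorname{tr}\Theta\preceq\Lambda$. The restriction of $r(y)-r(y')$ to $S$ equals
$$(\mathbb 1-X_SX_S^{\mathsf T}+X_S\Theta X_S^{\mathsf T})(y-y')_S.$$
The matrix $\Theta$ is a convex combination of coordinate projections of rank at most $\lceil\operatorname{tr}\Theta\rceil$. So (10) gives $\|X_S\Theta X_S^{\mathsf T}\|\preceq(|S|+\Lambda)/N$, and the claim follows. ∎

### 3.2. Construction of the coupling

We attach to each history $\lambda$ an independent copy of all the variables in (8). We call this copy its *stack*, as in [14], and write $g_{\lambda k},B_{\lambda k},Y_{\lambda k}$ and so on.

A theorem of Rio [15, Theorem 4.1] states that a sum of independent centred variables $\chi_i$, with total variance $v>0$, can be coupled to $G\sim\mathcal N(0,v)$ so that
$$\mathbb E\Big(\sum_i\chi_i-G\Big)^2\le\frac Cv\sum_i\mathbb E\chi_i^4.\tag{11}$$
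The quantile coupling achieves this bound.

We first couple $g_{\lambda0}$ to $\Omega_\lambda$, independently for each $\lambda$, so that $\mathbb E(\Omega_\lambda-g_{\lambda0})^2\le C/N$. All other stack variables are independent of the tables.

If step $\ell$ is the $k$th visit to $\lambda$, we take $A_e(\ell)=a_{\lambda k}$ and $Z(\ell)=Z_{\lambda k}$. We obtain $\nu(\ell)$ from $g_{\lambda k}$ by the quantile transform to its correct conditional law. Unused stack entries are independent of the past, so this reproduces the law of (1)–(3). Here 'the past' includes the tables and all $g_{\lambda0}$.

Write $g(\ell),w(\ell),B(\ell),\hat B(\ell)$ for the stack entries belonging to step $\ell$, and put $y^0_\lambda(\ell)=Y_{\lambda,n_\lambda(\ell)}$.

Given the past, $\nu(\ell)$ is a sum of independent centred terms bounded by $\sqrt2|X_{\lambda i}|$. Its variance is
$$v=\tfrac12\sum_iX_{\lambda i}^2\big[1-2h((X^{\mathsf T}y)_i)^2\big].$$
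On (10) we have $(v-\frac12)^2\preceq1/N+|y|^4/N^2$. Combining this with (11) gives
$$\mathbb E\big[(\nu(\ell)-g(\ell))^2\,\big|\,\text{past}\big]\preceq\frac1N+\frac{|y(\ell)|^4}{N^2}.\tag{12}$$
Finally, (9) and Gaussian tail bounds show that whp $|g_{\lambda0}|+|Y_{\lambda k}|\preceq1$ for all $\lambda$ and all $k\le N^2$.

### 3.3. The interaction between histories

Choose deterministic $F=F_N$ and an integer $L=L_N$ such that, for some fixed $\omega>0$,
$$\mathcal E:=\Big(1+\frac{F^2}N\Big)\Big(1+\frac LN\Big)\le FN^{-\omega}.\tag{13}$$
This forces $F\le N^{1-\omega}$ and $L\le N^2$. Define
$$\tau=\min\big(L,\ \inf\{\ell:\Phi(\ell)\ge F\}\big).$$
Then $\Phi(\tau)\le F+1$, so at most $F+1$ histories are visited before $\tau$.

**Proposition 1.** *Under (13), whp*
$$\max_{\ell\le\tau}|y(\ell)-y^0(\ell)|^2+\sum_{\ell<\tau}[A(\ell)-B(\ell)]^2\preceq\mathcal E.$$

*Proof.* Let $\tau'$ be the smaller of $\tau$ and the first step at which $|y-y^0|^2>F$. For $\ell<\tau'$ we have $|y(\ell)|^2\preceq F$. By (12) and Markov's inequality, whp
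$$\sum_\lambda(\Omega_\lambda-g_{\lambda0})^2+\sum_{\ell<\tau'}[\nu(\ell)-g(\ell)]^2\preceq\mathcal E.\tag{14}$$
The rest of the proof is deterministic.

*The error at one history.* Let $\ell_1<\dots<\ell_n$ be the visits to $\lambda$ before $\tau'$. Let $d_k$ be the value of $y_\lambda-y_\lambda^0$ after $k$ visits, and put
$$\phi_k=r_\lambda(y(\ell_k))+[\nu(\ell_k)-g(\ell_k)]+[\Omega_\lambda-g_{\lambda0}].$$
We set $d_k=\phi_k=0$ for $k\le0$. Subtracting (8) from (7) gives
$$d_k-d_{k-1}=\gamma[A(\ell_k)-B(\ell_k)]=\gamma(\phi_k-d_{k-1}),$$
and therefore $d_k=\sum_{j\ge0}\gamma(1-\gamma)^j\phi_{k-j}$.

On sequences vanishing for $k\le0$, consider the quadratic variation norm
$$\|x\|_*^2=\max_{0\le k_0<k_1<\cdots\le n}\ \sum_i(x_{k_i}-x_{k_{i-1}})^2.$$
Delaying a sequence does not increase this norm, so $\|d\|_*\le\|\phi\|_*$.

Let $W$ be the sum of $\|d\|_*^2$ over all histories. Then $W$ bounds $|y(\ell)-y^0(\ell)|^2$ for $\ell\le\tau'$, and it bounds $\gamma^2\sum_{\ell<\tau'}[A(\ell)-B(\ell)]^2$. By (14),
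$$W\preceq\mathcal E+\sum_\lambda\big\|(r_\lambda(y(\ell_k)))_k\big\|_*^2.\tag{15}$$
In the last term we may set $\ell_0=0$, because $r(y(0))=0$.

*Dyadic decomposition.* We use the Rademacher–Menshov device, in its form for variation norms [16]. For a dyadic interval of steps $I=[u,v)$ with $v<\tau'$, let $\Delta_I$ denote the increment between times $u$ and $v$. Let $S(I)$ be the set of histories visited before $\tau'$ during the dyadic parent of $I$.

Each interval $[\ell_k,\ell_{k'})$ is a disjoint union of $O(\log N)$ maximal dyadic intervals $I$. By maximality, the parent of such an $I$ either contains $\ell_{k'}$, or contains both $\ell_k-1$ and $\ell_k$. In the second case $\ell_k>0$. In both cases the parent contains a visit to $\lambda$, so $\lambda\in S(I)$.

The Cauchy–Schwarz inequality now gives
$$\sum_\lambda\big\|(r_\lambda(y(\ell_k)))_k\big\|_*^2\preceq\sum_I\sum_{\lambda\in S(I)}(\Delta_Ir_\lambda)^2.$$
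The increment $\Delta_Iy$ is supported in $S(I)$, and $|\Delta_Iy^0|^2\preceq|S(I)|$. By Lemma 2, the right-hand side is
$$\preceq\sum_I\Big(\frac{|S(I)|}N+\frac{F^2}{N^2}\Big)\Big(|S(I)|+|\Delta_I(y-y^0)|^2\Big).\tag{16}$$

*Summation at one scale.* Among the intervals of a given length, $\lambda$ belongs to $S(I)$ for at most $2n_\lambda$ of them, where $n_\lambda=n_\lambda(\tau')$. Hence, summing over that length,
$$\sum_I|S(I)|\le2L,\qquad\sum_I|S(I)|^2\le2\sum_{\lambda,\mu}\min(n_\lambda,n_\mu)\le2\Phi(\tau')^2.$$
The intervals are disjoint, so also $\sum_I|\Delta_I(y-y^0)|^2\le W$.

There are $O(\log N)$ lengths, and $|S(I)|\le F+1$. Thus (15) and (16) give
$$W\preceq\mathcal E+\frac FN\,W.$$
Since $F/N\le N^{-\omega}$, we obtain $W\preceq\mathcal E$. In particular $W<F$ for large $N$, so $\tau'=\tau$. ∎

## 4. Confinement of the market history

In this section the external bid is skewed. By symmetry we may take all $b_k\ge b_*>0$. We fix
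$$\delta=\frac{b_*^2}{1000\,C_0},\qquad F=N^{1-\delta},\qquad L=\lfloor N^{1+\delta/2}\rfloor,\qquad m=\lfloor M/2\rfloor.\tag{17}$$
Then $\mathcal E\le4FN^{-\delta/2}$, so Proposition 1 applies. Our aim is to show that $\tau=L$.

### 4.1. Cutting the de Bruijn graph

The de Bruijn graph has an edge $\mu\to\lambda$ when $\lambda$ can follow $\mu$ under (3). Let $n_\mu^\pm$ count the visits to $\mu$ before $\tau$ that have $s(\ell)=\pm1$, and put $n_\mu=n_\mu^++n_\mu^-$. With $\lambda_1$ denoting the most recent sign in $\lambda$, these counts satisfy
$$n_\lambda=\sum_{\mu\to\lambda}n_\mu^{\lambda_1}+\mathbf 1[\lambda=\lambda(0)]-\mathbf 1[\lambda=\lambda(\tau)].\tag{18}$$
On an acyclic graph, (18) would determine $n_\lambda$ without consulting the stack of $\lambda$.

Mykkeltveit [17] showed that removing about $p/M$ vertices makes the de Bruijn graph acyclic. We need a cut containing few *visited* vertices, and construct one with the 'minimizer' rule used in string matching [18].

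Given a linear ordering of $\{-1,1\}^m$, let $\mathcal Z$ consist of those histories whose most recent block of $m$ signs is minimal among all their $M-m+1$ such blocks. Every directed cycle meets $\mathcal Z$. Indeed, a cycle corresponds to a periodic sign sequence, and we may take the history at the moment when the smallest block of that sequence has just been completed.

Under a uniformly random ordering, a history whose blocks are all different lies in $\mathcal Z$ with probability at most $2/M$. At most $M^22^{M-m}=o(F/M)$ histories contain a repeated block. Hence, for large $N$ and every trajectory, there is an ordering for which $\mathcal Z$ contains at most
$$K=\lfloor3F/M\rfloor$$
of the histories visited before $\tau$.

### 4.2. Persistence of the sign bias

Call a set of histories a *cylinder* if membership depends only on the $m$ most recent signs.

**Proposition 2.** *Whp, every cylinder $\mathcal C$ satisfies*
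$$\sum_{\ell<\tau:\ \lambda(\ell)\in\mathcal C}\Big[\frac{b_*}2-s(\ell)\Big]\le\frac{b_*F}{32}.\tag{19}$$

*Proof.* We encode the visit counts with few bits, and take a union bound over the possible codes.

*Corrections.* Put
$$c_\lambda=n_\lambda^+-\#\{k\le n_\lambda:\hat B_{\lambda k}\ge0\}.$$
If $c_\lambda\ne0$, at least one of the following holds.

1. $n_\lambda>M^4$. This is true for at most $(F+1)/M^2$ histories.
2. Some visit to $\lambda$ has $|A-B|>N^{-\delta/8}$. By Proposition 1, the number of such steps is $\preceq FN^{-\delta/4}$.
3. One of the first $M^4$ visits to $\lambda$ has $|\hat B|\le N^{-\delta/8}$.

At most $M^4(F+1)$ steps before $\tau$ are among the first $M^4$ visits to their history. Whether a step is of this kind is decided by the past, and given the past, $|\hat B|\le N^{-\delta/8}$ has probability at most $2N^{-\delta/8}$. By Markov's inequality, case 3 whp involves $o(F/M^2)$ histories. So whp at most $2F/M^2$ of the $c_\lambda$ are non-zero.

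*Codes.* A code consists of:

- an ordering of $\{-1,1\}^m$, which determines $\mathcal Z$;
- an initial and a final history;
- non-negative integers $(\hat n_\lambda)_{\lambda\in\mathcal Z}$ with sum at most $L$, of which at most $K$ are non-zero;
- integers $(\hat c_\lambda)$ of modulus at most $L$, of which at most $2F/M^2$ are non-zero.

For each ordering, the third item has at most
$$\binom pK\binom{L+K}K\le\Big(\frac{2\mathrm e^2pL}{K^2}\Big)^K=\exp\Big[\Big(\frac{15}2\log2+o(1)\Big)\delta F\Big]$$
values. The other items, and the choice of a cylinder, contribute a factor $\exp[O(M\sqrt N+F/M)]$. For large $N$ there are thus at most $\mathrm e^{6\delta F}$ pairs of a code and a cylinder.

*Decoding.* Fix a code. List the histories with those in $\mathcal Z$ first, followed by the others in a topological order of the remaining acyclic graph. Each $\lambda\notin\mathcal Z$ then comes after both its predecessors.

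Go through the list. For $\lambda\in\mathcal Z$, the code supplies $\hat n_\lambda$. For $\lambda\notin\mathcal Z$, define $\hat n_\lambda$ as the positive part of the right-hand side of (18), using the $\hat n_\mu^\pm$ already computed and the two coded histories. In either case, then set
$$\hat n_\lambda^+=\hat c_\lambda+\#\{k\le\hat n_\lambda:\hat B_{\lambda k}\ge0\},\qquad\hat n_\lambda^-=\hat n_\lambda-\hat n_\lambda^+.$$
For each fixed code, $\hat n_\lambda$ depends only on the stacks of histories listed before $\lambda$. On the other hand, whp the actual trajectory has a code, and for that code induction along the list gives $\hat n_\lambda=n_\lambda$ for all $\lambda$.

*Union bound.* Let $\psi(x)=\operatorname{sgn}(x-b_*/8)$. The density bound of section 2.3 gives $\mathbb E\psi(\hat B_k)\ge3b_*/4$. Put
$$U_\lambda(n)=\sum_{k\le n}\Big[\frac{b_*}2-\psi(\hat B_{\lambda k})\Big],\qquad t=\frac{b_*}{4C_0}.$$
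By Lemma 1, $\mathbb E\exp[tU_\lambda(n)]\le1$ for every $n\ge0$. The stacks are independent, so conditioning successively along the list gives
$$\mathbb E\exp\Big[t\sum_{\lambda\in\mathcal C}U_\lambda(\hat n_\lambda)\Big]\le1$$
for each code and each cylinder. With probability at least $1-\mathrm e^{-\delta F}$, all these sums are therefore at most $7\delta F/t=0.028\,b_*F$.

Finally, $s(\ell)\ge\psi(\hat B(\ell))$ unless $|A(\ell)-B(\ell)|>b_*/8$. By Proposition 1 this exception occurs $o(F)$ times. Since $0.028<1/32$, inequality (19) follows. ∎

### 4.3. Resulting lower bound on the learning time

Call a history *low* if its $m$ most recent signs sum to at most $b_*m/8$, and put $\rho=\exp(-b_*^2m/128)$. By Hoeffding's inequality, at most $\rho p$ histories are not low. We now show that low histories are seldom visited.

Arrange $s(0),\dots,s(\tau-1)$ on a circle. This changes the preceding $m$ signs of at most $m$ steps. So (19) holds on the circle, with $b_*F/16$ on the right-hand side.

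Let $\sigma_1,\dots,\sigma_m$ be consecutive signs, read from a uniformly random position on the circle. Until the end of this paragraph, probabilities refer only to this position. Put $\bar\sigma_j=\mathbb E[\sigma_j\,|\,\sigma_1,\dots,\sigma_{j-1}]$. The event $\bar\sigma_j<b_*/2$ is a cylinder condition on the signs preceding $\sigma_j$, so
$$\mathbb E\Big(\frac{b_*}2-\bar\sigma_j\Big)_+=\mathbb E\Big[\Big(\frac{b_*}2-\sigma_j\Big)\mathbf 1\Big[\bar\sigma_j<\frac{b_*}2\Big]\Big]\le\frac{b_*F}{16\tau}.$$
If $\sum_j\sigma_j\le b_*m/8$, then
$$\sum_j\Big(\frac{b_*}2-\bar\sigma_j\Big)_+\ge\frac{b_*m}4\qquad\text{or}\qquad\sum_j(\sigma_j-\bar\sigma_j)\le-\frac{b_*m}8.$$
By Markov's inequality, the first event has probability at most $F/(4\tau)$. By the Azuma–Hoeffding inequality, the second has probability at most $\rho$.

Hence at most $F/4+\rho L+m$ steps before $\tau$ are spent at low histories. Applying Cauchy–Schwarz separately to the low histories and to the others gives
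$$\Phi(\tau)\le\sqrt{(F+1)(F/4+\rho L+m)}+\sqrt{\rho pL}\le\Big(\frac12+o(1)\Big)F+2\sqrt{\rho pL}.$$
Now $\rho=O(N^{-b_*^2/256})$ and $\delta\le b_*^2/1000$, so
$$\sqrt{\rho pL}=O\big(N^{1+\delta/4-b_*^2/512}\big)=o(F).$$
Thus $\Phi(\tau)<F$, which means that $\tau=L$.

Proposition 1 now gives $|y(\ell)|^2\preceq F$ for all $\ell\le L$. Together with (6) and (10), this proves our main result.

**Theorem 1.** *Consider the game of section 2.1, with any $\alpha>0$ and a skewed external bid, and let $\delta=b_*^2/(1000\,C_0)$. Whp, $\Phi(\ell)<N^{1-\delta}$ and*
$$Q(\ell)\preceq N^{-\delta}\qquad\text{for all }\ell\le N^{1+\delta/2}.$$
*In particular, fewer than $N^{1-\delta}$ different histories occur during this period.*

## 5. Calculating the macroscopic observables

### 5.1. The history frequencies

We return to general $F$ and $L$ obeying (13), with $L\ge F$. The external bid need not be skewed in this subsection. Define the empirical frequencies and a product measure by
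$$\pi_\lambda=\frac{n_\lambda(L)}L,\qquad\beta_\lambda=\prod_{j=1}^M\frac{1+b\lambda_j}2.$$
We claim that whp, if $\tau=L$, then
$$\sum_\lambda|\pi_\lambda-\beta_\lambda|\preceq\theta,\qquad\text{where }\theta=(F/L)^{1/3}.\tag{20}$$

Lemma 1, a union bound, the density bound and the convergence of $\sum_k|b_k-b|$ show that whp
$$\Big|\sum_{k\le n}\operatorname{sgn}(\hat B_{\lambda k}\pm\theta)-nb\Big|\preceq n\theta+\sqrt n\qquad\text{for all }\lambda\text{ and }n\le L.$$
By Proposition 1, $s(\ell)$ lies between $\operatorname{sgn}(\hat B(\ell)-\theta)$ and $\operatorname{sgn}(\hat B(\ell)+\theta)$, except at a number of steps that is $\preceq F/\theta^2$. Hence
$$\sum_\lambda|n_\lambda^+-n_\lambda^--bn_\lambda|\preceq L\theta+\Phi(L)+F/\theta^2\preceq L\theta.$$

Let $P$ be the transition matrix on histories that appends an independent sign of mean $b$. The last estimate and (18) give $\|\pi-\pi P\|_1\preceq\theta$. Since $P$ is an $\ell^1$ contraction and $\pi P^M=\beta$, the claim (20) follows.

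### 5.2. Predictability and volatility

Now let the bid be skewed, with $F=N^{1-\delta}$ and $N^{1-\delta/2}\le L\le N^{1+\delta/2}$. By Theorem 1, whp $\tau=L$.

The average bid at a visited history is $\overline A_\lambda=y_\lambda(L)/(\gamma n_\lambda)$. The predictability therefore obeys
$$H=\sum_\lambda\pi_\lambda\overline A_\lambda^{\,2}\le\frac{|y(L)|^2}{\gamma^2L}\preceq\frac FL.$$

For the volatility, put $x_k=g_0-Y_{k-1}$ in (8). Then $B_k=x_k+w_k$ and $x_{k+1}=x_k-\gamma B_k$, which gives
$$(2-\gamma)B_k^2=2w_k^2+2x_kw_k+\frac{x_k^2-x_{k+1}^2}\gamma.$$
Sum this identity over all steps $\ell<L$. The last term telescopes at each visited history, leaving a total whose modulus is $\preceq F$.

In the order of play, the $w(\ell)$ are i.i.d. and centred, with variance $\frac12+\mathbb EA_e^2$. The corresponding $x(\ell)$ are determined by the past, and whp $|x(\ell)|\preceq1$. So $\sum_\ell x(\ell)w(\ell)=o(L)$ in probability, by the $L^2$ bound for the truncated martingale. The law of large numbers handles $\sum_\ell w(\ell)^2$, and Proposition 1 allows us to replace $B$ by $A$. We have obtained the following solution.

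**Theorem 2.** *Under the assumptions of Theorem 1, let $L$ be deterministic with $N^{1-\delta/2}\le L\le N^{1+\delta/2}$. Whp,*
$$\sum_\lambda|\pi_\lambda-\beta_\lambda|\preceq N^{-\delta/6},\qquad H\preceq N^{-\delta/2}.$$
*Moreover, in probability,*
$$\frac1L\sum_{\ell<L}A(\ell)^2\ \longrightarrow\ \frac{1+2\,\mathbb EA_e^2}{2-\gamma}.$$

### 5.3. A converse bound on the valuations

The measure $\beta$ has entropy $[1-D(b)]M$ bits, where
$$D(b)=\frac{1+b}2\log_2(1+b)+\frac{1-b}2\log_2(1-b)=O(b^2).$$
This limits how strongly learning can be suppressed, whether or not the bid is skewed.

Choose any $\delta'\in(D(b),1)$, and $\omega>0$ with $7\omega<\min(\delta',1-\delta')$. Take $F=N^{1-\delta'}$ and $L=\lceil FN^\omega\rceil\le N$. Then
$$\mathcal E\le4FN^{-\min(\delta',1-\delta')},$$
so (13) holds.

By the law of large numbers, $\beta_\lambda=p^{-1+D(b)+o(1)}$ outside a set of vanishing $\beta$-measure. Every set of at most $F+1$ histories thus has $\beta$-measure $o(1)$, uniformly. If $\tau=L$, then $\pi$ is carried by such a set, contrary to (20). Hence whp $\tau<L$ and $\Phi(\tau)\ge F$. By Cauchy–Schwarz, at least $F^2/L\ge\frac12FN^{-\omega}$ histories have been visited.

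The value of $Y$ just after a visit has conditional density at most $1/(\gamma\sqrt\pi)$. The expected number of steps $\ell<L$ after which it has modulus at most $N^{-3\omega}$ is therefore $O(FN^{-2\omega})$. It follows that whp
$$|y^0(\tau)|^2\ge\tfrac14FN^{-7\omega}.$$
By Proposition 1, $|y(\tau)|^2\ge\frac18FN^{-7\omega}$. This vector has at most $F+1$ non-zero entries, so (10) gives $|X^{\mathsf T}y(\tau)|^2\ge\frac12|y(\tau)|^2$.

By (6), $Q(\tau)$ is at least a constant times $N^{-\delta'-7\omega}$. Taking $\delta'$ close to $D(b)$ and $\omega$ small, we arrive at the converse.

**Theorem 3.** *In the game of section 2.1, for every fixed $\theta>0$, whp*
$$\max_{\ell\le N}Q(\ell)\ge N^{-D(b)-\theta}.$$

## 6. Summary and interpretation

Theorems 1 and 3, together with appendix B, give the statement announced in the introduction.

**Corollary.** *In the game of section 2.1, let $A_e=\epsilon V$ with $|V|\le1$, $\mathbb EV=0$ and $\mathbb EV^3\ne0$. There are $c,C,\epsilon_0>0$, depending only on $\gamma$ and the laws of $V$ and $Z$, such that for every $\alpha>0$ and every fixed $\epsilon\in(0,\epsilon_0)$, whp*
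$$N^{-C\epsilon^6}\le\max_{\ell\le N^{1+c\epsilon^6}}Q(\ell)\le N^{-c\epsilon^6}.$$

The three situations that we have analysed compare as follows.

- **Fake histories.** Within $O(N)$ iterations $Q$ reaches order one, whether or not the external bid is skewed (appendix A).
- **Real histories with symmetric or absent external bids.** Here $b=0$, so within $N$ iterations $Q$ reaches at least $N^{-o(1)}$.
- **Real histories with a skewed external bid.** $Q$ remains polynomially small for polynomially longer than the canonical time.

In the third case, consider $L=\lfloor tN\rfloor$ with any fixed $t>0$, which is the regime of the generating functional analysis. Almost all agents still choose their strategies by nearly fair coin tosses. The predictability nevertheless vanishes, and the volatility does not depend on $\alpha$. No phase transition appears in these observables.

The empirical distribution of the rescaled frequencies $f=p\pi_\lambda$ converges to a point mass at $f=0$. By Hölder's inequality, its moments obey
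$$\mu_k=\frac1p\sum_\lambda(p\pi_\lambda)^k\ge\Big(\frac p{N^{1-\delta}}\Big)^{k-1}\qquad(k\ge2).$$
They diverge as powers of $N$, so no expansion around uniform frequencies can describe this state.

## 7. Discussion

We have proved a lower bound on the learning time of the MG with real histories that exceeds the canonical scale by a power of $N$. The perturbation responsible is bounded, has zero mean, has no temporal correlations, and may be arbitrarily weak. Our results do not contradict the predictions of [7] at $A_e=0$. They show that its two scaling statements cannot be extended to all small external bids.

The proofs use positive decision noise, zero initial valuations and $\gamma<1$. They do not address the limit of infinite time at fixed $N$. For weak noise the exponents are small, so the effect is an asymptotic one.

Theorem 3 shows that the exponent in the bound on $Q$ has the right order in $\epsilon$. We have not proved a matching upper bound on the *time* at which $Q$ becomes of order one. A uniformly typical history has $\beta$-probability $p^{-z+o(1)}$, with
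$$z=1-\tfrac12\log_2(1-b^2).$$
This suggests that for weak skewed noise the learning time is $N^{z+o(1)}$. That remains a conjecture. Proving it along the present lines would require control of the interaction between histories after $\Phi$ has exceeded $N$.

## Appendix A. Comparison with fake histories

Replace (3) by independent uniform draws of $\lambda(\ell)$. Whp the tables satisfy
$$\|X\|\le C,\qquad\tfrac12\le|X_\lambda|^2\le2\ \text{ for all }\lambda,\qquad p/4\le|\Omega|^2\le p.$$
Fix such tables. The vector of conditional mean bids is $\bar A=\Omega-Xh(X^{\mathsf T}y)$, and (6) gives $|\bar A-\Omega|\le C|q|$.

One step changes $q$ by $-\tilde\eta AX_\lambda/\sqrt2$. Hence
$$\mathbb E\big[|q(\ell+1)|^2-|q(\ell)|^2\,\big|\,\text{past}\big]\ge\frac{\tilde\eta^2}{4p}|\bar A|^2-\frac{\sqrt2\,\tilde\eta}p\,|\bar A|\,|Xq(\ell)|.$$
For a sufficiently small constant $Q_0>0$, the right-hand side is at least $\tilde\eta^2/64$ whenever $Q(\ell)\le Q_0$.

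Since $|A|=O(\sqrt N)$, a single step changes $|q|$ by $O(\sqrt N)$. So $|q|^2=O(N)$ up to and including the first step at which $Q>Q_0$. By optional stopping, the expected number of this step is $O(N)$.

## Appendix B. Expansion of the sign biases

Let $A_e=\epsilon V$ as in the corollary. By (9), $\hat B_k=G_k+\epsilon V_k'$ with independent $G_k$ and $V_k'$. The variable $G_k$ is centred Gaussian, with variance $v_k\in[\frac12,1+\mathbb EZ^2]$. The variable $V_k'$ is centred, obeys $|V_k'|\le2$, and has third moment
$$\mathbb E(V_k')^3=\Big[1-\gamma^3\sum_{j=0}^{k-2}(1-\gamma)^{3j}\Big]\mathbb EV^3.$$
The bracket lies in $[1-\gamma^2,1]$. Expanding the error function gives, uniformly in $k$,
$$b_k=\mathbb E\operatorname{erf}\Big(\frac{\epsilon V_k'}{\sqrt{2v_k}}\Big)=-\frac{2\epsilon^3\,\mathbb E(V_k')^3}{3\sqrt\pi\,(2v_k)^{3/2}}+O(\epsilon^5).$$
For small $\epsilon$, all $b_k$ thus have the sign of $-\mathbb EV^3$, and their moduli lie between two positive multiples of $\epsilon^3$. Taking $a_{\max}=1$, both $\delta$ and $D(b)$ are of order $\epsilon^6$.
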